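# WHEN THE STEIN EFFECT SURVIVES SLIGHT CONTAMINATION OF A NORMAL MODEL WITH UNKNOWN COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

> A sample of size $N\ge2$ is drawn from a $p$-variate normal distribution with covariance matrix $\Sigma$, contaminated by $k$ narrower normal components which change the density by a factor of at most $1+\varepsilon$. The mean is to be estimated. For quadratic loss with a known matrix $Q$, and $\Sigma$ restricted only through the ratios of the characteristic roots of $Q\Sigma$, the sample mean is shown to be inadmissible if and only if $p\ge3$ and the ratio of the largest root to the third largest is bounded. For invariant quadratic loss it is admissible in every dimension, even if $\Sigma$ is known up to a scalar. Both results hold for every $\varepsilon>0$ when $k\ge N+2p$, and $k=2$ suffices when $\Sigma$ is completely unknown. In the admissible cases the sample mean is the only minimax estimator.

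*AMS subject classifications.* Primary 62C15; Secondary 62C20, 62F35, 62H12.

*Key words and phrases.* Admissibility, minimax, Stein effect, unknown covariance matrix, normal mixture, null Lagrangian.

## 1. Introduction

Suppose $X_1,\dots,X_N$ ($N\ge2$) are independent observations from a distribution $F$ on $R^p$ with mean $\theta_F$ and covariance matrix $\Sigma_F$. Two losses for estimating $\theta_F$ will be considered:

$$L_Q=\frac{N(\delta-\theta_F)^tQ(\delta-\theta_F)}{\operatorname{tr}(Q\Sigma_F)},\qquad L_{\rm inv}=\frac Np(\delta-\theta_F)^t\Sigma_F^{-1}(\delta-\theta_F).$$

Here $Q$ is known and positive definite. Under either loss $\delta^0=\bar X$ has risk 1. In a model containing a normal location family, an estimator is therefore minimax exactly when its risk never exceeds 1.

For normal $F$ with unknown covariance matrix, $p\ge3$ and $N$ large enough, James and Stein (1961) improved on $\delta^0$ under $L_{\rm inv}$. Berger, Bock, Brown, Casella and Gleser (1977) did so under $L_Q$, with constants found by simulation. Their work was continued by Gleser (1979, 1986) and Berger and Haff (1983). Chételat and Wells (2012) treated $L_{\rm inv}$ with a singular sample covariance matrix.

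The attraction of these estimators is that they promise an improvement without knowledge of the error covariance. Much evidence suggests that normality is also inessential. Brown (1966) found the Stein effect in general location families, and Shinozaki (1984) obtained it under moment conditions. It holds uniformly over errors which are jointly spherical (Cellier, Fourdrinier and Robert (1989)) or elliptical (Fourdrinier, Strawderman and Wells (2003)). Fathi, Goldstein, Reinert and Saumard (2022) obtained it without symmetry, under known bounds on a Stein kernel. Wang, Tong, Cao and Miao (2014) and Hansen (2016) gave asymptotic versions.

On the other side, Ullah, Srivastava and Chandra (1983) found that skewness enters the risk expansions of particular Stein rules. Admissibility results are also available for finite sample spaces (Gutmann (1982)) and for nonparametric families containing the discrete distributions (Meeden, Ghosh and Vardeman (1985)). None of these results decides whether *some* estimator improves on $\delta^0$ throughout a small neighborhood of the normal model with unknown covariance matrix.

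That question is answered here. Let $\mathcal S$ be a nonempty set of positive definite matrices which is closed under multiplication by positive scalars. Let $\mathcal M=\mathcal M(\mathcal S,k,\varepsilon)$ consist of the densities proportional to

$$e^{-(x-\mu)^t\Sigma^{-1}(x-\mu)/2}\Big\{1+\sum_{j=1}^k\varepsilon_j\,e^{-a(x-y_j)^t\Sigma^{-1}(x-y_j)/2}\Big\},\tag{1.1}$$

where $\Sigma\in\mathcal S$, $\mu,y_j\in R^p$, $a\ge1$, $\varepsilon_j\ge0$ and $\sum\varepsilon_j\le\varepsilon$. This is a finite dimensional family of normal mixtures. Each density is within a factor $1+\varepsilon$ of the $N(\mu,\Sigma)$ density at every point, so $\Sigma_F$ is within the same factor of $\Sigma$. It is assumed throughout that $\varepsilon>0$ and that

$$k\ge N+2p,\quad\text{or else}\quad k\ge2\text{ and }\mathcal S\text{ contains all positive definite matrices.}\tag{1.2}$$

Write $\operatorname{ch}_1\ge\dots\ge\operatorname{ch}_p$ for characteristic roots. For linearly independent $x,y$, let $\angle(x,y)$ be the angle between them. Let $n(x,y)$ be the unit vector pointing from the origin to the nearest point of the line through $x$ and $y$. Define

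$$h(x,y)=|x-y|\,\angle(x,y)\,n(x,y),\qquad \delta^c=\bar X-c\binom N2^{-1}\sum_{i<j}Q^{-1/2}h(Q^{1/2}X_i,Q^{1/2}X_j).\tag{1.3}$$

**Theorem 1.** *Let the loss be $L_Q$, assume (1.2), and suppose that membership in $\mathcal S$ depends only on the ratios of the roots of $Q\Sigma$.*

(a) *If $p\ge3$ and*

$$\sup_{\Sigma\in\mathcal S}\ \operatorname{ch}_1(Q\Sigma)/\operatorname{ch}_3(Q\Sigma)<\infty,\tag{1.4}$$

*then for all sufficiently small $c>0$ the risk of $\delta^c$ is less than 1 throughout $\mathcal M$.*

(b) *Otherwise every estimator which is minimax on $\mathcal M$ equals $\delta^0$ almost everywhere. In particular $\delta^0$ is admissible.*

**Theorem 2.** *Let the loss be $L_{\rm inv}$ and assume (1.2). For every $p$ and every $\mathcal S$, including $\mathcal S=\{\sigma^2I:\sigma>0\}$, every estimator which is minimax on $\mathcal M$ equals $\delta^0$ almost everywhere.*

Thus, for completely unknown $\Sigma$, two contaminating components of arbitrarily small weight remove the Stein effect under both losses, whatever the dimension and the sample size. Part (b) also covers much smaller sets $\mathcal S$, such as the one-factor matrices $\sigma^2I+\beta\beta^t$ with $Q=I$. The admissibility extends at once to any larger family of densities with finite second moments.

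Part (a) is the easy half and is proved in Section 2. The remaining proofs start from a differential inequality of the kind used by Stein (1956), and from the capacity arguments of Brown (1971). These alone give admissibility only for $p\le2$. The new step uses the fact that contamination can move the linear term of the risk gain from place to place, but cannot change its total. For a minimax estimator this forces the leading term for small variances to be a null Lagrangian (see Ball, Currie and Olver (1981)), and hence a polynomial in $\Sigma^{-1}$. The possible degrees are then eliminated one at a time.

Replacing $X_i$ by $Q^{1/2}X_i$ reduces $L_Q$ to the case $Q=I$, which is assumed from now on. The set $\mathcal S$ of Theorem 1 is then invariant under $\Sigma\mapsto O\Sigma O^t$ for orthogonal $O$.

## 2. Minimaxity of $\delta^c$

Let $U$ be the average of the $h(X_i,X_j)$, and let $X_0$ be a further independent observation. Since $h$ is symmetric,

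$$E[(\bar X-\theta_F)^tU]=\frac2N\,E[(X_1-X_0)^th(X_1,X_2)].\tag{2.1}$$

Put $u(x)=x/|x|^2$. If $P$ is the projection orthogonal to $y-x$, an elementary integration gives

$$h(x,y)=|y-x|^2\int_0^1Pu(x+\tau(y-x))\,d\tau .$$

Let $T$ be the triangle with vertices $X_0,X_1,X_2$, and $|T|$ its area. It follows that $(X_1-X_0)^th(X_1,X_2)$ is $2|T|$ times the outward flux of $u$, within the plane of $T$, through the side $X_1X_2$.

The divergence of $u$ along this plane is $2\rho^2/|x|^4$, where $\rho$ is the distance from the origin to the plane. (This is the calculation behind the monotonicity formula for minimal surfaces.) Let $M=\max_{0\le i\le2}|X_i|$, and let $Y=2|T|\rho$ be the volume of the parallelepiped spanned by $X_0,X_1,X_2$. Averaging (2.1) over the three sides gives

$$E[(\bar X-\theta_F)^tU]=\frac2{3N}E\Big[2|T|\int_T\frac{2\rho^2}{|x|^4}\Big]\ge\frac2{3N}E[Y^2/M^4].\tag{2.2}$$

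Also $E|U|^2\le E|h(X_1,X_2)|^2$. To prove Theorem 1(a) it therefore suffices to show that $E|h|^2\le C\,E[Y^2/M^4]$ on $\mathcal M$.

Both integrands are nonnegative, so $F$ may be replaced by $N(\mu,\Sigma)$ at the cost of a constant factor. Both are homogeneous of degree 2, so it may be assumed that $\operatorname{ch}_1(\Sigma)=1$ and $\operatorname{ch}_3(\Sigma)\ge1/K$, where $K$ is the supremum in (1.4).

Since $\angle(x,y)\le\pi$ and $|x|\angle(x,y)\le\pi|x-y|$,

$$(1+|\mu|)\angle(X_1,X_2)\le\pi(1+|X_1-\mu|+|X_1-X_2|).$$

Hence $E|h|^2\le C/(1+|\mu|^2)$.

Let $e_j(A)$ be the $j$th elementary symmetric function of the roots of $A$. The Cauchy–Binet formula gives

$$EY^2=6e_3(\Sigma+\mu\mu^t)\ge6\max(1,|\mu|^2)/K^2 .$$

From $Y\le|X_0||X_1-X_0||X_2-X_0|$ one has $E[Y^2M^4]\le C(1+|\mu|^2)^3$. By the Schwarz inequality,

$$E[Y^2/M^4]\ge\frac{(EY^2)^2}{E[Y^2M^4]}\ge\frac1{C'(1+|\mu|^2)} .$$

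This proves Theorem 1(a).

## 3. The linear term of the risk

The two losses will be treated together. Let $J(\Sigma)=I$ for $L_Q$, and let $J(\Sigma)=(\det\Sigma)\Sigma^{-1}$ for $L_{\rm inv}$. Let $\mathcal G$ be the set of measurable $g(X_1,\dots,X_N)$ for which $\bar X-g$ has risk at most 1 on $\mathcal M$. It must be shown that each $g\in\mathcal G$ vanishes almost everywhere. Randomized estimators are then excluded by strict convexity of the loss.

For $g\in\mathcal G$ and a fixed $\Sigma_0\in\mathcal S$, the triangle inequality gives

$$E_{\theta,s\Sigma_0}|g|^2\le Cs\qquad\text{for all }\theta\text{ and all }s>0,\tag{3.1}$$

where two subscripts indicate normal sampling. Every normal density is bounded by a multiple of one of these, so $g$ is square integrable under all normal distributions. Define

$$\Gamma(F)=N\,E_F[(\bar X-\theta_F)^tJ(\Sigma_F)g],\qquad V(F)=J(\Sigma_F)E_Fg .$$

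Expanding the loss shows that

$$\Gamma(F)\ge\tfrac N2E_F[g^tJ(\Sigma_F)g]\ge0\qquad\text{for }F\in\mathcal M.\tag{3.2}$$

**Lemma 1.** *Let $F_\eta$ have density proportional to $e^{\eta^tx}f(x)$, where $f$ is positive and bounded by a multiple of a normal density. Then $\Gamma(F_\eta)=\operatorname{div}_\eta V(F_\eta)$.*

**Proof.** Differentiation under the integral gives $\partial(Eg_i)/\partial\eta_j=N\,E[(\bar X-\theta_F)_jg_i]$. It remains to see that the rows of $J(\Sigma_{F_\eta})$ have zero divergence. This is trivial for $L_Q$. For $L_{\rm inv}$ it is Piola's identity for the cofactor matrix of a Jacobian, since $\Sigma_{F_\eta}$ is the Jacobian of $\eta\mapsto\theta_{F_\eta}$. ∎

The lemma does not require $F_\eta\in\mathcal M$. For normal distributions it reads

$$\Gamma(N(\theta,\Sigma))=\operatorname{div}_\theta\big(\Sigma J(\Sigma)E_{\theta,\Sigma}\,g\big).$$

Multiply by $\zeta^2$, where $\zeta\in C_c^\infty(R^p)$, and integrate by parts. By (3.2) and the Schwarz inequality,

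$$\int\Gamma(N(\theta,\Sigma))\zeta^2\,d\theta\le\frac8N\int(\nabla\zeta)^t\Sigma J(\Sigma)\Sigma\nabla\zeta\,d\theta,\qquad\Sigma\in\mathcal S.\tag{3.3}$$

If $p\le2$, the right side can be made arbitrarily small with $\zeta=1$ on a given ball. Then (3.2) gives $g=0$ almost everywhere. Assume from now on that $p\ge3$.

Write $\Omega=\Sigma^{-1}$ and $\sigma=s^{1/2}$, and define

$$\Lambda_s(\theta,\Omega)=\det(\Omega/s)\,\Gamma(N(\theta,s\Omega^{-1})).$$

Unless stated otherwise, $0<s\le1$. All $O(\cdot)$ bounds are uniform over $g\in\mathcal G$ and over $\Omega$ in compact sets of positive definite matrices. The symbol $O(s^\infty)$ means $O(s^j)$ for every $j$.

The proof is a downward induction on the statement

$$\mathrm P(\kappa):\qquad\int_{|\theta|\le1}\Lambda_s(\theta,\Omega)\,d\theta=O(s^{-\kappa})\quad\text{for }\Omega^{-1}\in\mathcal S .$$

By (3.3), $\mathrm P(p-2)$ holds for $L_Q$, and $\mathrm P(-1)$ holds for $L_{\rm inv}$.

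If $g\in\mathcal G$, then $g(R\,\cdot)/R\in\mathcal G$. Applying $\mathrm P(\kappa)$ to this function, with $s/R^2$ in place of $s$, gives

$$\int_{|\theta|\le R}\Lambda_s(\theta,\Omega)\,d\theta=O(R^{\nu+2\kappa}s^{-\kappa}),\qquad R\ge1,\quad\Omega^{-1}\in\mathcal S,\tag{3.4}$$

where $\nu=2-p$ for $L_Q$ and $\nu=p$ for $L_{\rm inv}$. Letting $R\to\infty$ and using (3.2) shows that

$$\mathrm P(\kappa)\text{ with }\nu+2\kappa<0\ \text{ implies }\ g=0\text{ a.e. for all }g\in\mathcal G.\tag{3.5}$$

It will be important that $\Gamma$ is a polynomial in the density. For an integrable $f$ with second moments, put $C_f=\frac12\iint(z-z')(z-z')^tf(z)f(z')\,dz\,dz'$. Regard $J$ as a polynomial in the entries of its argument, let $\bar z$ be the average of $z_1,\dots,z_N$, and define

$$B_{\theta,s}(f)=N\sigma s^{-p}\int(\bar z-z_0)^tJ(sC_f)\,g(\theta+\sigma z_1,\dots,\theta+\sigma z_N)\prod_{i=0}^Nf(z_i)\,dz_i .$$

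This is a homogeneous polynomial in $f$. Its degree $m$ is $N+1$ for $L_Q$ and $N+2p-1$ for $L_{\rm inv}$. If $Z$ has density proportional to $f$, and $F$ is the distribution of $\theta+\sigma Z$, then

$$B_{\theta,s}(f)=\Big(\int f\Big)^m s^{-p}\,\Gamma(F).\tag{3.6}$$

In particular $\Lambda_s(\theta,\Omega)=(\det\Omega)B_{\theta,s}(\varphi_\Omega)$, where $\varphi_\Omega$ is the $N(0,\Omega^{-1})$ density.

Let $B_{\theta,s}[f_1,\dots,f_m]$ be the associated symmetric multilinear form. Put $\|f\|^2=\int f^2e^{c|z|^2}dz$, with $c>0$ small enough that the normal densities under consideration have finite norm. The Schwarz inequality and (3.1) give the crude bound

$$|B_{\theta,s}[f_1,\dots,f_m]|\le Cs^{-p}\prod\|f_i\|,\tag{3.7}$$

uniformly in $\theta$. In the same way $V(F)$ is a polynomial in $f$, whose multilinear form is bounded in this norm, divided by a power of $\int f$.

The next lemma improves (3.7) to nearly the order which holds at normal distributions. It is the only place where the nonnormal members of $\mathcal M$ are used.

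**Lemma 2.** *Assume $\mathrm P(\kappa)$. For fixed polynomials $q_1,q_2$, fixed $R$, and all positive definite $\Omega$,*

$$\int_{|\theta|\le R}\big|B_{\theta,s}[q_1\varphi_\Omega,q_2\varphi_\Omega,\varphi_\Omega,\dots,\varphi_\Omega]\big|\,d\theta=O(s^{-\kappa-1/6}).$$

**Proof.** If $\mathcal S$ contains all positive definite matrices, take $\Omega_1=\Omega$, $a=1$ and $j=2$. Otherwise take $j=m$, and choose $\Omega_1^{-1}\in\mathcal S$ and $a\ge1$ so that $\Omega_1\le\Omega\le(1+a/2)\Omega_1$ on the given compact set of $\Omega$. In either case $j\le k$. Put

$$\varphi=\varphi_{\Omega_1},\qquad u_b(z)=e^{-a(z-b)^t\Omega_1(z-b)/2},\qquad\ell=1+|\log s|,$$

and note that

$$\|\varphi u_b\|\le Ce^{-|b|^2/C}.\tag{3.8}$$

Fix weights $\varepsilon_i\in[0,\varepsilon/j]$ and points $y_1,\dots,y_j$ with $|y_i-y_1|\le2\sigma\ell$. Let $F_\theta$ be the distribution (1.1) with $\mu=\theta$ and $\Sigma=s\Omega_1^{-1}$. It corresponds in (3.6) to

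$$f=\varphi\Big(1+\sum_{i\le j}\varepsilon_iu_{b_i}\Big),\qquad b_i=(y_i-\theta)/\sigma .$$

As $\theta$ varies, $F_\theta$ is an exponential family with natural parameter $\Omega_1\theta/s$. So is $F^0_\theta=N(\theta,s\Omega_1^{-1})$.

Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le C/\sigma$, equal to 1 for $|\theta-y_1|\le3\sigma\ell$ and to 0 for $|\theta-y_1|\ge4\sigma\ell$. Where $\nabla\chi\ne0$, all $|b_i|\ge\ell$, so (3.8) gives $V(F_\theta)-V(F_\theta^0)=O(s^\infty)$. Lemma 1 and an integration by parts show that

$$\int\chi\,[\Gamma(F_\theta)-\Gamma(F^0_\theta)]\,d\theta=O(s^\infty).$$

Both $\Gamma(F_\theta)$ and $\Gamma(F_\theta^0)$ are nonnegative, and so

$$\int_{|\theta-y_1|\le\sigma\ell}\Gamma(F_\theta)\,d\theta\le\int_{|\theta-y_1|\le4\sigma\ell}\Gamma(F^0_\theta)\,d\theta+O(s^\infty).$$

Integrate this with respect to $\sigma^{-p}dy_1$ over $|y_1|\le R+\sigma\ell$, and with respect to the differences $b_i-b_1$ over balls of radius $2\ell$. Since $1\le\int f\le1+\varepsilon$, it follows from (3.4) and (3.6) that

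$$\int_{|\theta|\le R}\int_{\max|b_i|\le\ell}B_{\theta,s}\Big(\varphi\big(1+\textstyle\sum\varepsilon_iu_{b_i}\big)\Big)\,db\,d\theta=O(\ell^{pj}s^{-\kappa}).$$

The integrand is a polynomial of degree at most $m$ in the $\varepsilon_i$, and is nonnegative on $[0,\varepsilon/j]^j$. Each coefficient is therefore bounded in absolute value by a constant times its integral over this cube. The coefficient of $\varepsilon_1\cdots\varepsilon_j$ gives

$$\int_{|\theta|\le R}\int_{\max|b_i|\le\ell}\big|B_{\theta,s}[\varphi u_{b_1},\dots,\varphi u_{b_j},\varphi,\dots,\varphi]\big|\,db\,d\theta=O(\ell^{pj}s^{-\kappa}).\tag{3.9}$$

Finally, for any polynomial $q$ of degree $d$ there is a representation

$$q\varphi_\Omega=\int\varphi u_b\,\pi(b)\,db,\qquad|\pi(b)|\le C(1+|b|)^d.\tag{3.10}$$

To see this, use coordinates in which $\Omega_1=I$, and let $H=\Omega-I$, so that $0\le H\le aI/2$. Take

$$\pi(b)=\tilde q(b)\exp\{-\tfrac a2\,b^tH(aI-H)^{-1}b\}.$$

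Then $\int u_b(z)\pi(b)\,db$ is a constant times $e^{-z^tHz/2}E\tilde q((I-H/a)z+Z')$, with $Z'$ centered normal. The last factor is an invertible linear function of $\tilde q$ on the polynomials of degree at most $d$. This proves (3.10).

Insert (3.10) in the first $j$ arguments of $B_{\theta,s}$. By (3.7) and (3.8), the region $\max|b_i|>\ell$ contributes $O(s^\infty)$. By (3.9), the rest contributes at most a constant times $s^{-\kappa}$ times a power of $\ell$. ∎

## 4. An expansion for small variances

Let $\partial_H$ denote differentiation of a matrix argument in the direction of the symmetric matrix $H$. Let $\nabla^2\psi$ denote the Hessian of $\psi$.

**Lemma 3.** *Assume $\mathrm P(\kappa)$. For $\psi,w\in C_c^\infty(R^p)$, and uniformly for bounded $\xi\in R^p$,*

$$\int\partial_{\nabla^2\psi(\theta)}\Lambda_s(\theta,\Omega)\,d\theta=O(s^{1/3-\kappa}),\tag{4.1}$$

$$\int w(\theta)\,\partial^2_{\xi\xi^t}\Lambda_s(\theta,\Omega)\,d\theta=O(s^{1/3-\kappa}).\tag{4.2}$$

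**Proof.** Let $F_{\eta,\tau}$ have density proportional to $\exp\{\eta^tx-[\frac12x^t\Omega x+\tau\psi(x)]/s\}$. For small $|\tau|$ the substitution

$$\eta=[\Omega\theta+\tau\nabla\psi(\theta)]/s$$

is a diffeomorphism of $R^p$. Under $F_{\eta,\tau}$ the density of $(X_1-\theta)/\sigma$ is proportional to

$$f_\tau=\varphi_\Omega e^{-\tau r},\qquad r(z)=[\psi(\theta+\sigma z)-\psi(\theta)-\sigma z^t\nabla\psi(\theta)]/s .$$

Let $\chi\in C_c^\infty$ equal 1 within distance 1 of the support of $\psi$. For small $|\tau|$ one has $\chi(\theta)=\chi(s\Sigma\eta)$. Hence (3.6) and Lemma 1 give

$$\int\chi(\theta)\frac{B_{\theta,s}(f_\tau)}{(\int f_\tau)^m}\det(\Omega+\tau\nabla^2\psi)\,d\theta=-\int\big(\nabla_\eta[\chi(s\Sigma\eta)]\big)^tV(F_{\eta,\tau})\,d\eta.\tag{4.3}$$

Differentiate once or twice at $\tau=0$. On the right, $F_{\eta,0}$ is normal with covariance matrix $s\Sigma$, and its mean is at distance at least 1 from the support of $\psi$. Every term of the derivative contains a factor $\psi(x)/s$ inside an integral against this distribution. The right side therefore contributes $O(s^\infty)$.

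On the left, the derivative of the integrand is a combination of

$$B[\varphi_\Omega,\dots],\quad B[r\varphi_\Omega,\dots],\quad B[r^2\varphi_\Omega,\dots],\quad B[r\varphi_\Omega,r\varphi_\Omega,\dots],$$

where the omitted arguments are $\varphi_\Omega$. Apart from the factor $\chi$, the coefficients are polynomials in $\Omega$, $\nabla^2\psi$, $\int r\varphi_\Omega$ and $\int r^2\varphi_\Omega$.

Put $r_0(z)=\frac12z^t\nabla^2\psi(\theta)z$. For any $d\ge3$, Taylor's theorem gives

$$r=r_0+\sigma q+O(\sigma^{d-1}|z|^{d+1}),$$

where $q$ is a polynomial of degree at most $d$ with coefficients bounded in $\theta$ and $s$. Replace $r$ by $r_0$ throughout. The polynomial part of the error is handled by applying Lemma 2 to monomials, and the remainder by (3.7). The total error is

$$O(\sigma s^{-\kappa-1/6})+O(\sigma^{d-1}s^{-p}),$$

which is $O(s^{1/3-\kappa})$ for large $d$.

With $r_0$ in place of $r$, the integrand on the left of (4.3) is exactly $\chi(\theta)\Lambda_s(\theta,\Omega+\tau\nabla^2\psi)$. The first derivative now gives (4.1). The second derivative gives, after polarization,

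$$\int\partial_{\nabla^2\psi_1}\partial_{\nabla^2\psi_2}\Lambda_s\,d\theta=O(s^{1/3-\kappa}).$$

The constant depends on the $\psi_i$ only through bounds on their supports and on finitely many derivatives.

Take $\psi_1=e^{y\xi^t\theta}w$, and take $\psi_2$ equal to $e^{-y\xi^t\theta}$ near the support of $w$. The last integral is then a polynomial of degree at most 4 in $y$, and the coefficient of $y^4$ is the left side of (4.2). Evaluating at five values of $y$ completes the proof. ∎

**Lemma 4.** *Assume $\mathrm P(\kappa)$, where $4\kappa$ is an integer. For each $g\in\mathcal G$ there are distributions (generalized functions) $A(\Omega)$ in $\theta$ such that, for $w\in C_c^\infty$ and $s=2^{-n}$,*

$$\int\Lambda_s(\theta,\Omega)w(\theta)\,d\theta=s^{-\kappa}\langle A(\Omega),w\rangle+O(s^{1/4-\kappa}).\tag{4.4}$$

*If $\kappa\notin\{0,1,\dots,p\}$, then $A=0$. Otherwise $A$ is a homogeneous polynomial of degree $\kappa$ in $\Omega$, and for all $\xi$ and all $\psi\in C_c^\infty$,*

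$$\partial^2_{\xi\xi^t}A=0,\qquad\int\partial_{\nabla^2\psi}A(\Omega)\,d\theta=0,\tag{4.5}$$

*the integral being understood in the sense of distributions.*

**Proof.** Let $I_s(\Omega)$ be the left side of (4.4). Write $\Omega=\sum_{i=1}^p\xi_i\xi_i^t$ and consider $I_s(\sum y_i\xi_i\xi_i^t)$ on the cube $[1,2^{p+1}]^p$. By (4.2), its second derivative in each $y_i$ is $O(s^{1/3-\kappa})$. Linear interpolation in one variable at a time approximates it, to the same order, by a function affine in each $y_i$. Thus $y\mapsto I_s(y\Omega)$ is within $O(s^{1/3-\kappa})$ of a polynomial of degree at most $p$ on $[1,2^{p+1}]$.

Put $a_n=I_{2^{-n}}(\Omega)$, so that $a_{n+i}=I_{2^{-n}}(2^i\Omega)$. With $(Sa)_n=a_{n+1}$ and $\gamma=\kappa-\frac13$, it follows that

$$\prod_{j=0}^p(S-2^j)\,a_n=O(2^{\gamma n}).$$

Note that $\gamma$ is not an integer. For each $j$, the sequence $b=\prod_{i\ne j}(S-2^i)a$ satisfies $b_{n+1}-2^jb_n=O(2^{\gamma n})$, and $b_0=O(1)$ by (3.7). Summing this recursion gives $b_n=O(2^{\gamma n})$ if $j<\gamma$. If $j>\gamma$, it gives a bounded multiple of $2^{jn}$ plus $O(2^{\gamma n})$. By Lagrange interpolation, $a$ is a fixed linear combination of these $p+1$ sequences. Hence

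$$a_n=\sum_{0\le j\le p,\ j>\gamma}c_j2^{jn}+O(2^{\gamma n}),\qquad c_j=O(1).$$

Lemma 2 gives $a_n=O(2^{(\kappa+1/6)n})$. An integer $j>\kappa$ is at least $\kappa+\frac14$, so its coefficient vanishes. An integer $j<\kappa$ is at most $\kappa-\frac14$. This proves (4.4), with $\langle A(\Omega),w\rangle=c_\kappa$ if that term is present and $A=0$ otherwise.

As a limit of distributions, $A(\Omega)$ is a distribution. The convergence is locally uniform in $\Omega$, so (4.2) shows that $A$ is affine in every direction $\xi\xi^t$. The symmetric matrices have a basis of this form. Therefore $A$ is locally, and hence globally, a polynomial in $\Omega$. It is homogeneous because $A(2\Omega)=2^\kappa A(\Omega)$. The second equation in (4.5) follows from (4.1), first weakly in $\Omega$ and then everywhere by continuity. ∎

Take $w\ge0$ with $w=1$ on the unit ball. Since $\Lambda_s\ge0$ when $\Omega^{-1}\in\mathcal S$, and since any $1/s$ is $2^ny$ with $1\le y\le2$, Lemma 4 gives the induction step:

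$$\text{if }A(\Omega)=0\text{ for all }g\in\mathcal G\text{ and }\Omega^{-1}\in\mathcal S,\text{ then }\mathrm P(\kappa)\text{ implies }\mathrm P(\kappa-\tfrac14).\tag{4.6}$$

## 5. Admissibility of $\delta^0$

**Proof of Theorem 2.** For $L_{\rm inv}$, $\mathrm P(-1)$ holds, and $A=0$ for every negative $\kappa$. Repeated use of (4.6) gives $\mathrm P(\kappa)$ with $p+2\kappa<0$. Now apply (3.5). ∎

For $L_Q$ the induction starts at $\kappa=p-2$ and ends once $\kappa<(p-2)/2$. It must therefore pass through positive integers, where $A$ need not vanish automatically. The loss is $L_Q$ in the rest of this section. The value $\kappa=p-2$ is handled through the rescaled mean shrinkage

$$G_s(\theta,\Sigma)=s^{-1}E_{\theta,s\Sigma}\,g .$$

**Lemma 5.** *Along a subsequence of $s=2^{-n}$, $G_s(\cdot,\Sigma)$ converges weakly in $L^2_{\rm loc}$ for every positive definite $\Sigma$. The limit $G$ is linear in $\Sigma$, and $v^tG(\cdot,vv^t)=0$ for all $v$. If (1.4) fails, then $G=0$, and $A=0$ for $\kappa=p-2$.*

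**Proof.** Bound the normal density by a multiple of one whose covariance matrix is in $\mathcal S$, and use (3.2) and (3.3). This gives

$$\int_{|\theta|\le R}E_{\theta,s\Sigma}|g|^2\,d\theta\le Cs^2\qquad\text{for all }s>0,\tag{5.1}$$

locally uniformly in $\Sigma$. The derivatives of $sG_s$ in $\Sigma$ are expectations of $g$ times polynomials in the standardized observations. So $G_s$ and each of its $\Sigma$-derivatives are bounded in $L^2_{\rm loc}(d\theta)$. A subsequence therefore converges weakly in $\theta$, locally uniformly in $\Sigma$, together with all these derivatives.

Let $\Phi=\prod_{i=1}^N\varphi_\Omega(z_i)$, and let $D_i$ be minus the derivative in $z_i$ in the direction $v$. Perturb $\varphi_\Omega$ by $(-v^t\nabla)^3\varphi_\Omega$. This is a cubic polynomial times $\varphi_\Omega$, and it changes neither the mass nor the mean. The derivative of $s^pB_{\theta,s}$ in this direction is

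$$\sigma\sum_i\int(N\bar z)^tg\,D_i^3\Phi\,dz .$$

Now $N\bar z\,D_i^3\Phi=D_i^3(N\bar z\,\Phi)+3vD_i^2\Phi$. Also $N\bar z\,\Phi=-\Sigma\sum_j\nabla_{z_j}\Phi$, and $\sum_iD_i^2\Phi$ is twice the derivative of $\Phi$ in $\Sigma$ in the direction $vv^t$. The derivative thus equals

$$6s^{3/2}\,v^t\partial_{vv^t}G_s+s\operatorname{div}_\theta(\Sigma K_s),\qquad K_s=\int g\sum_iD_i^3\Phi\,dz .$$

By Lemma 2 with $\kappa=p-2$, this expression is $O(s^{11/6})$ in $L^1_{\rm loc}$. By (5.1), $K_s=O(s)$ in $L^2_{\rm loc}$. Dividing by $s^{3/2}$ and passing to the limit gives

$$v^t\partial_{vv^t}G=0\qquad\text{for all }v\text{ and }\Sigma.\tag{5.2}$$

Differentiating (5.2) in $v$ in the direction $u$ gives $u^t\partial_{vv^t}G+v^t\partial_{uv^t+vu^t}G=0$. Apply $\partial_{vv^t}$. The second term vanishes by (5.2), so $\partial_{vv^t}^2G=0$. As in Lemma 4, $G$ is a polynomial in $\Sigma$. By (5.1), the local $L^2$ norm of $G(\cdot,y\Sigma)$ is at most $Cy$ for all $y>0$. Hence $G$ is linear in $\Sigma$, and (5.2) says that $v^tG(\cdot,vv^t)=0$.

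From (3.2), (3.3) and weak lower semicontinuity,

$$\int|G(\theta,\Sigma)|^2\zeta^2\,d\theta\le\frac{16}{N^2}\int|\Sigma\nabla\zeta|^2\,d\theta\tag{5.3}$$

for $\Sigma\in\mathcal S$. By linearity this extends to the closure of $\mathcal S$.

If (1.4) fails, the closure contains a nonzero matrix $\Sigma_*$ of rank at most 2. Take $\zeta$ to be the product of a cutoff in a plane containing the range of $\Sigma_*$ and a fixed cutoff in the remaining coordinates. As in the case $p=2$, the right side of (5.3) can be made arbitrarily small while $\zeta=1$ on a given ball. Thus $G(\cdot,\Sigma_*)=0$, and the same holds for every $O\Sigma_*O^t$.

These matrices span the symmetric matrices, since $\Sigma_*$ has positive trace and is not a multiple of $I$. Therefore $G=0$. Finally $s^{p-2}\Lambda_s=(\det\Omega)\operatorname{div}_\theta(\Sigma G_s)$, so $A=0$. ∎

The smaller integers are excluded by a monotonicity argument, analogous to that of Lelong (1957) for positive closed currents.

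**Lemma 6.** *Suppose that (1.4) fails, and that $\mathrm P(\kappa)$ holds for an integer $\kappa$ with $1\le\kappa\le p-3$. Then $A(\Omega)=0$ whenever $\Omega^{-1}\in\mathcal S$.*

**Proof.** For such $\Omega$, $A(\Omega)$ is a nonnegative measure. Let $w\ge0$ be a nonzero radial function in $C_c^\infty$, and average over the orthogonal group:

$$\bar A(\theta,\Omega)=\int\big(A(O\Omega O^t)*w\big)(O\theta)\,dO .$$

By nonnegativity and continuity, it suffices to show that $\bar A=0$. This function is smooth in $\theta$, satisfies (4.5), and is invariant under simultaneous orthogonal transformations of its arguments. For $\Omega^{-1}\in\mathcal S$ it is nonnegative, and (3.4) gives

$$\int_{|\theta|\le R}\bar A(\theta,\Omega)\,d\theta\le CR^{2-p+2\kappa},\qquad R\ge1.\tag{5.4}$$

Let $r=|\theta|>0$, and let $\Omega_\theta$ be the compression of $\Omega$ to the orthogonal complement of $\theta$. The first step is to show that

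$$\bar A(\theta,\Omega)=\alpha(r)\,e_\kappa(\Omega_\theta)+\beta(r)\,[e_\kappa(\Omega)-e_\kappa(\Omega_\theta)].\tag{5.5}$$

Take $\theta$ on the first axis. On diagonal matrices, $\bar A$ is homogeneous of degree $\kappa$, affine in each entry, and symmetric in the last $p-1$ entries. It therefore has the form (5.5) there, with $\alpha,\beta$ smooth and bounded near 0.

Let $\Delta(\Omega)$ be the difference of the two sides of (5.5). This polynomial is affine in each direction $\xi\xi^t$. By invariance it vanishes on the block diagonal matrices with blocks of sizes 1 and $p-1$, and it is even in the off-diagonal block. Its gradient thus vanishes at block diagonal matrices. Every symmetric matrix is a block diagonal matrix plus some $\xi\xi^t$, so $\Delta=0$.

Now put

$$\tilde\alpha(r)=\binom{p-1}{\kappa}r^{p-1-\kappa}\alpha(r),\qquad\tilde\beta(r)=\binom{p-1}{\kappa-1}r^{p-\kappa}\beta(r).$$

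A radial function $\psi$ has Hessian roots $\psi''$ and $\psi'/r$. For such $\psi$ and $\Omega=I$, the second equation in (4.5) reads

$$\int_0^\infty(\kappa\tilde\alpha\,y+\tilde\beta\,y')\,dr=0,\qquad y=r^{\kappa-1}\psi'.$$

Here $y$ can be any function in $C_c^\infty(0,\infty)$. Hence

$$\tilde\beta'=\kappa\tilde\alpha,\qquad\tilde\beta(0+)=0.\tag{5.6}$$

Let $\Omega^{-1}\in\mathcal S$, let $\omega_1\le\dots\le\omega_p$ be the roots of $\Omega$, and take $\theta$ along a characteristic vector for $\omega_1$. Nonnegativity in (5.5) gives

$$\alpha+\beta\,\frac{\omega_1e_{\kappa-1}(\Omega_\theta)}{e_\kappa(\Omega_\theta)}\ge0 .$$

The fraction is at most $C\omega_1/\omega_{p-\kappa+1}\le C\omega_1/\omega_3$. It can be made arbitrarily small because (1.4) fails. Thus $\alpha\ge0$, and $\tilde\beta$ is nonnegative and nondecreasing.

On the other hand, $e_\kappa(\Omega_\theta)$ is a quadratic form in $\theta/r$, with spherical average $(1-\kappa/p)e_\kappa(\Omega)$. The spherical average of $\bar A(\cdot,\Omega)$ is therefore a positive constant times $\bar A(\cdot,I)$. By (5.6),

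$$r^{p-1}\bar A(\theta,I)=r^\kappa\tilde\alpha+r^{\kappa-1}\tilde\beta=(r^\kappa\tilde\beta)'/\kappa .$$

So (5.4) gives $\tilde\beta(R)\le CR^{\kappa-p+2}$, which tends to 0. It follows that $\tilde\beta=0$, then $\tilde\alpha=0$, and $\bar A=0$. ∎

**Proof of Theorem 1(b).** The case $p\le2$ was settled after (3.3). Let $p\ge3$ and suppose that (1.4) fails. Start from $\mathrm P(p-2)$. At each positive multiple $\kappa$ of $\frac14$ not exceeding $p-2$, one of Lemmas 4, 5 and 6 supplies the hypothesis of (4.6). Hence $\mathrm P(0)$ holds. Since $\nu=2-p<0$, (3.5) completes the proof. ∎

## 6. Comments

1. Lemma 5 restricts the direction of shrinkage even when (1.4) holds. Let $W$ be the matrix of residual sums of squares and products, and let $N>p+2$. The estimators of Berger et al. (1977) have

$$g=c\operatorname{ch}_p(W)\,W^{-1}\bar X/(\bar X^tW^{-1}\bar X),$$

and the James–Stein estimator with pooled variance has $g=c\operatorname{tr}(W)\bar X/|\bar X|^2$. In both cases $G_s$ converges to $G(\theta,\Sigma)=E_\Sigma\,g(\theta,W)$, and $\theta^tG(\theta,\Sigma)$ is positive and free of $\theta$. If $G$ were linear in $\Sigma$ with $v^tG(\cdot,vv^t)=0$, taking $\theta=v$ would force this quantity to vanish. Neither estimator is therefore minimax on any of the models in Theorem 1, for any $c>0$.

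2. For $\mathcal S=\{\sigma^2I\}$ and $Q=I$, the ratio of the two losses lies between $(1+\varepsilon)^{-2}$ and $(1+\varepsilon)^2$ throughout $\mathcal M$. Yet for $p\ge3$ and $k\ge N+2p$, $\delta^0$ is inadmissible under $L_Q$ and admissible under $L_{\rm inv}$. The invariant loss is the easier one under normality, but the Stein effect survives this contamination only under the fixed loss.

3. The theorems concern exact comparison of risks. They give no lower bound on the amount by which a shrinkage estimator must exceed the minimax risk, and they are compatible with large gains at a small price. No attempt was made to optimize the range of $c$ in Theorem 1(a).

4. It is not known whether one contaminating component suffices for completely unknown $\Sigma$. Two were needed for the second derivative in Lemma 3. Restrictions on the characteristic vectors of $Q\Sigma$ are also outside the scope of Theorem 1.
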